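# The Sample Complexity of Measuring Per-Query Ranking Fairness from Proxy Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search systems are often audited by computing a fairness metric on each served ranking and averaging over queries. We determine how many rankings this takes when only noisy proxy group labels are available. Ghazimatin et al. identified two independence assumptions under which a linear correction recovers the fairness of a ranking process. We show that for per-query fairness these assumptions are exponentially far apart. If the ranking depends on group membership only through the proxy, $O(\varepsilon^{-2})$ rankings give accuracy $\varepsilon$ for every bounded metric. If the proxy is an independent noisy copy of the true label with error rate $\eta$, three standard metrics need $\varepsilon^{-\Theta(1)}e^{\Theta(\eta/\varepsilon)}$ rankings at the hardest list length.

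Our main theorem covers every bounded metric and any fixed number of groups. For lists of length $n$ and metrics of swap sensitivity at most $\Gamma$, the logarithm of the worst-case sample complexity is
$$\Theta\big(\log(1/\varepsilon)+\min\{\eta n,\ \zeta\log^2(2+\zeta)\}\big),\qquad \zeta=\eta\Gamma^2/\varepsilon^2 .$$
The estimator uses proxy labels to simulate additional, more precise measurements of the true labels, at a cost with no explicit dependence on dimension.

**CCS CONCEPTS:** • Information systems → Information retrieval; • Mathematics of computing → Nonparametric statistics.

## 1 INTRODUCTION

**Motivation.** An auditor rarely knows the gender or ethnicity of the people in a ranking and has to rely on a classifier's predictions. Ghazimatin et al. [11] showed that such proxy labels are uninformative without assumptions. For two groups, and under either of two conditional independence assumptions, they derived linear corrections for pairwise parity, exposure parity and normalized discounted difference (rND). Their identities concern a ranking *process*, in which probabilities are taken before absolute values. Their use for the rND of an observed ranking is supported by experiments only.

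This distinction matters. A recruiting tool that shows only men for half of its queries, and only women for the others, is balanced on average although every list is one-sided. Auditors therefore evaluate each query separately [10, 13], and then the noise does not cancel. Suppose every list has two men and two women, all receiving equal attention, and the proxy flips each label with probability $0.1$. The true exposure gap is always zero. Yet the absolute value of the linearly corrected gap averages about $0.2$, however many queries are logged. Can another correction recover the fairness of the rankings actually served, and at what cost?

**Approach.** We allow an arbitrary distribution of rankings and an arbitrary estimator, and we summarize a metric by how much it can change when adjacent items are swapped. For the upper bounds, we show that bounded signed weights on proxy labels reproduce, in expectation, an experiment that also measures linear statistics of the true labels. For the lower bounds, we construct pairs of systems whose fairness differs but whose proxy labels are almost identically distributed.

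**Contributions.**

- We bound the sample complexity of every bounded metric, for any fixed number of groups. The exponent is optimal for each sensitivity class, including its squared logarithm (Theorem 3.1).
- We determine the exponent for the per-query versions of all three metrics of [11], at every list length (Theorem 3.2).
- We treat metrics defined by the worst prefix, up to one logarithm in the exponent (Theorem 3.3).
- We separate the two assumptions of [11] exponentially (Theorem 3.2 and Proposition 3.4).

## 2 SETUP AND PER-QUERY FAIRNESS METRICS

There are $k\ge2$ groups. A ranking of $n$ items is described by its label sequence $a\in[k]^n$, read from the top. We also view $a$ as an $n\times k$ matrix with one-hot rows, and write $S_j(a)\in\mathbb R^k$ for the sum of its first $j$ rows. A *metric* is any function $f:[k]^n\to[0,1]$. A *system* is any distribution $\mu$ of a label sequence $A$. Its per-query unfairness is $\mu(f)=\mathbb E f(A)$. The auditor sees only the proxy sequence $\hat A$.

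**Assumption I.** Given $A$, the proxy labels are independent, and $\mathbb P(\hat A_i=y\mid A)=M_{A_iy}$ for a known invertible matrix $M$.

**Assumption II.** Given $\hat A$, the true labels are independent, and the law of $A_i$ is a known function of $\hat A_i$.

In the i.i.d. model of [11], these statements follow from the assumptions of the same names. Assumption I also covers a platform that applies quotas to the true labels and is audited with a proxy whose errors are independent of the platform.

Under Assumption I, let $N=M^{-1}$ and let $\eta=\max_b(1-M_{bb})>0$ be the error rate. Fix $\kappa\ge1$ such that $\sum_b|N_{yb}|\le\kappa$ and $M_{yy}\ge1/\kappa$ for all $y$. The positive constants $c,C$ may change from line to line. They depend only on $k,\kappa$ and the parameters $\alpha,\beta$ below, and never on $n,\eta,\varepsilon$ or $\Gamma$.

The *sample complexity* $m^*(f,\varepsilon)$ is the least $m\ge1$ for which some estimator, given the proxy sequences of $m$ independent rankings, is within $\varepsilon$ of $\mu(f)$ with probability at least $2/3$ for every system satisfying the assumption in force. Throughout, $0<\varepsilon\le1/100$.

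**Fairness metrics.** For two groups, write $a_i\in\{0,1\}$ and $n_j=a_1+\dots+a_j$. Let the attention weights $v_j\propto1/\log(1+j)$ sum to one. Since $v_j/v_n\le1+\log_2(n/j)$,
$$c/n\le v_j\le Cn^{-1}(n/j)^{1/8}.\tag{1}$$
The per-query forms of the metrics in [11] are the following.

- **Normalized discounted difference**, with target share $\beta\in(0,1)$: $\ rND(a)=\sum_jv_j\,|n_j/j-\beta|$.
- **Exposure parity**: $\ Exp(a)=\big|\sum_jv_j(2a_j-1)\big|$.
- **Pairwise parity**: $\ DP(a)=\big|\sum_{i<j}(a_i-a_j)\big|\big/\max\{n_n(n-n_n),\alpha n^2\}$. The constant $\alpha\in(0,1/4]$ keeps the ratio defined and stable when a group is almost absent.

**Swap sensitivity.** For $j<n$, let $u_j$ be the largest change in $f$ caused by swapping positions $j$ and $j+1$. Let $u_n$ be the largest change caused by replacing the last label. Define
$$\Gamma(f)=\inf_\omega\sum_{j=1}^n\frac{u_j}{\sqrt{\omega_j}},$$
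where $\omega$ ranges over positive, nonincreasing probability vectors. Uniform $\omega$ gives $\Gamma(f)\le\sqrt n\sum_ju_j$. Other choices accommodate top-heavy metrics.

All three metrics above have $u_j\le Cv_j/j$ for $j<n$ and $u_n\le C/n$. Taking $\omega_j\propto j^{-1/2}$ and using (1) gives $\Gamma(f)\le C/\sqrt n$. The same holds for the $k$-group version of rND based on total variation distance.

Given a sensitivity bound $\Gamma$, we put
$$\zeta=\eta\Gamma^2/\varepsilon^2,\qquad \Phi_s=\min\{\eta n,\ \zeta\log^s(2+\zeta)\}.$$

## 3 EVALUATING PER-QUERY FAIRNESS USING PROXY LABELS

Section 3.1 states the limits of measurement. Section 3.2 describes the correction that attains them.

### 3.1 Feasibility and Cost of Measurement

**Theorem 3.1.** *Suppose Assumption I holds, and let $\Gamma\ge n^{-1/2}$.*

*(a) Every metric with $\Gamma(f)\le\Gamma$ satisfies $m^*(f,\varepsilon)\le C\varepsilon^{-2}e^{C\Phi_2}$.*

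*(b) Some metric with $\Gamma(f)\le\Gamma$ satisfies $m^*(f,\varepsilon)\ge c\max\{\varepsilon^{-2},e^{c\Phi_2}\}$.*

The metric in (b) is constructed for the proof. The standard metrics avoid the squared logarithm, but not the exponential cost.

**Theorem 3.2.** *Suppose Assumption I holds, $k=2$ and $n\ge2$, and set $\Gamma=n^{-1/2}$. For each $f\in\{rND,Exp,DP\}$,*
$$c\max\{\varepsilon^{-2},e^{c\Phi_0}\}\le m^*(f,\varepsilon)\le C\varepsilon^{-2}e^{C\Phi_0},\qquad \Phi_0=\min\Big\{\eta n,\frac{\eta}{n\varepsilon^2}\Big\}.$$

Some metrics, such as the largest violation of a prefix quota divided by $n$, have large swap sensitivity because any prefix may be the decisive one. They obey almost the same bound.

**Theorem 3.3.** *Suppose Assumption I holds, and set $\Gamma=n^{-1/2}$. If $|f(a)-f(b)|\le\frac1n\max_j\|S_j(a)-S_j(b)\|_1$ for all $a,b$, then $m^*(f,\varepsilon)\le C\varepsilon^{-2}e^{C\Phi_3}$.*

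The upper bounds are proved in Appendix B, and the lower bounds in Appendices C and D. Under the other assumption, ordinary imputation suffices.

**Proposition 3.4.** *Under Assumption II, every metric satisfies $m^*(f,\varepsilon)\le C\varepsilon^{-2}$.*

*Proof.* For each observed $\hat A$, draw $A'$ from the known conditional law of $A$. Then $A'$ has law $\mu$. Average the values $f(A')$ and apply Chebyshev's inequality. □

### 3.2 A Nonlinear Measurement Correction

Consider an experiment that has access to the true labels $a$ and returns two outputs.

The first is a noisy sequence $Z$, obtained by independently replacing each label, with probability $\gamma=2k\kappa\eta/(1+2k\kappa\eta)$, by a uniform one. Its linear correction $X$ has rows $X_i=(Z_i-\gamma\mathbf 1/k)/(1-\gamma)$. The rows of $X-a$ are independent and centered. Their entries are bounded by $C$ and have variance at most $C\eta$.

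The second is $Ra+G$, for a matrix $R\in\mathbb R^{d\times n}$ of our choice. The entries of $G$ are i.i.d., independent of $Z$, with density proportional to $(\sin(t/2)/t)^4$. They have mean zero and finite variance. A large $R$ makes this measurement much more precise than anything computable from one proxy sequence.

The auditor cannot run this experiment, but can reproduce its expectations.

**Lemma 3.5.** *Suppose Assumption I holds, $R$ has pairwise orthogonal rows, and $F$ is measurable with values in $[0,1]$. Let $\mathbb E_b$ denote expectation in the experiment with true labels $b$, and define*
$$g(y)=\sum_{b\in[k]^n}\Big(\prod_{i=1}^nN_{y_ib_i}\Big)\,\mathbb E_bF(Z,Rb+G).\tag{2}$$
*Then $\mathbb E[g(\hat A)\mid A=a]=\mathbb E_aF(Z,Ra+G)$ for every $a$, and*
$$\|g\|_\infty\le\exp\big(36k\kappa^3\,\eta\,\|R\|_F^2\big).\tag{3}$$

The proof is in Appendix A. The absolute values of the coefficients in (2) can sum to an exponential in $n$. Nevertheless, (3) involves neither $n$ nor $d$, and it requires no smoothness of $F$.

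For a general $R$, choose an orthogonal $U$ such that $U^\top R$ has orthogonal rows. Applying the lemma to $U^\top R$ gives the same conclusions with $UG$ in place of $G$. This noise has the same mean and covariance as $G$.

Our estimator averages $g(\hat A)$ over the observed rankings. We choose $F$ to reconstruct the prefix counts from the two outputs and evaluate the metric on them. The matrix $R$ measures the coarse structure of the ranking, and $Z$ supplies the fine structure.

## 4 CONSEQUENCES AND INSIGHTS

**Lists of intermediate length are hardest.** Short lists allow exact inversion of the noise, and long lists average it out. The exponent $\Phi_0$ peaks at $n\approx1/\varepsilon$, so each standard metric satisfies
$$\sup_n m^*(f,\varepsilon)=\varepsilon^{-\Theta(1)}e^{\Theta(\eta/\varepsilon)}.$$
Polynomially many rankings suffice at all lengths if and only if $\eta=O(\varepsilon\log(1/\varepsilon))$.

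**More queries help, but slowly.** Suppose $m\ge C$ and $C\log m/\eta\le n\le\eta\sqrt m$. Inverting the theorems, the best accuracy from $m$ rankings is
$$\Theta\Big(\sqrt{\tfrac{\eta}{n\log m}}\Big)\qquad\text{and}\qquad\Theta\Big(\sqrt{\tfrac{\eta}{n\log m}}\,\log\log m\Big)$$
for the standard metrics and for the worst metric of sensitivity $n^{-1/2}$, respectively.

**The tail of unfairness is measurable.** If $\varphi:[0,1]\to[0,1]$ is $\lambda$-Lipschitz, then $\Gamma(\varphi\circ f)\le\lambda\Gamma(f)$. With a ramp function $\varphi$, Theorem 3.1(a) estimates the fraction of queries whose unfairness exceeds a threshold, up to a margin $1/\lambda$ in the threshold.

**The correction applies to fixed logs.** Our bias bounds hold for each label sequence separately. Suppose a fixed log contains recurring individuals, each with one independently drawn proxy label. Only rankings that share an individual are correlated. The variance of the estimator is therefore at most $\|g\|_\infty^2$ times the fraction of ordered pairs of rankings that share one.

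## 5 RELATED WORK

**Fairness with uncertain labels.** The two assumptions and the linear corrections are due to Ghazimatin et al. [11]. Jaenich et al. [13] formulate per-query estimation with several groups and evaluate plug-in methods based on quantification. They do not give minimax bounds. Kırnap et al. [15] estimate ranking metrics from sampled true labels, Kallus et al. [14] study partial identification for classifiers, and Mehrotra and Vishnoi [18] construct fair rankings from noisy attributes.

**Estimating functionals under noise.** Our setting under Assumption I is that of noisy population recovery. Polyanskiy et al. [19] show by duality that averages of bounded functions are optimal up to polynomial factors. They evaluate the resulting linear program for the probability of a single string. The gain of $\sqrt{\log m}$ is familiar from scalar nonsmooth functionals [2, 17], populations of binomial parameters [20], and Gaussian deconvolution in fixed dimension [4]. Theorem 3.2 builds on the approximation and two-prior ideas of that literature. Theorem 3.1 concerns arbitrary stable functions of all $n$ prefix counts, where the rate is different.

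**Debiasing private statistics.** Exact multivariate debiasing was recently developed in [6, 12]. Hillebrand et al. [12] show that its variance can grow exponentially with the dimension under discrete Laplace noise, and ask whether a controlled bias helps. Our results quantify this trade-off for label noise.

**Borrowed techniques.** The density of $G$ is the classical Jackson kernel. Our matrices $R$ come from the tree and wavelet mechanisms of differential privacy [3, 7, 21], which are instances of factorization mechanisms [8]. Lemma B.1 is a weighted Diaconis–Graham inequality [5, 16]. The lower bound uses Gilbert–Varshamov codes, concatenation [9], Prouhet–Thue–Morse signs and Burkholder's inequalities [1]. To our knowledge, Lemma 3.5 and the multiscale lower bound are new.

## 6 CONCLUSIONS AND FUTURE WORK

Under independent proxy errors, per-query fairness can be recovered for every metric. We determined the worst-case cost up to constants in the exponent, and showed that it is exponential even for rND.

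The lower bounds use systems with dependent labels. They need not apply when all rankings are known to come from one i.i.d. process. The upper bounds assume that $M$ is known, and we have not shown that (2) can be evaluated efficiently. The optimal dependence on $k$ and $\kappa$ remains open, as does the gap between $\Phi_2$ and $\Phi_3$ for worst-prefix metrics.

## REFERENCES

[1] D. L. Burkholder. 1973. Distribution function inequalities for martingales. *Annals of Probability* 1.

[2] T. T. Cai and M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

[3] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and continual release of statistics. *ACM TISSEC* 14.

[4] J. Dedecker and B. Michel. 2013. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103.

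[5] P. Diaconis and R. L. Graham. 1977. Spearman's footrule as a measure of disarray. *JRSS B* 39.

[6] E. Du, B. Finley, and G. Franguridi. 2026. Debiasing functions of multiple private statistics in postprocessing. arXiv:2612.07928.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. 2010. Differential privacy under continual observation. In *STOC*.

[8] A. Edmonds, A. Nikolov, and J. Ullman. 2020. The power of factorization mechanisms in local and central differential privacy. In *STOC*.

[9] G. D. Forney. 1966. *Concatenated Codes*. MIT Press.

[10] S. C. Geyik, S. Ambler, and K. Kenthapadi. 2019. Fairness-aware ranking in search & recommendation systems with application to LinkedIn talent search. In *KDD*.

[11] A. Ghazimatin, M. Kleindessner, C. Russell, Z. Abedjan, and J. Golebiowski. 2022. Measuring fairness of rankings under noisy sensitive information. In *FAccT*.

[12] Q. Hillebrand, J. Imola, R. Pagh, and S. Sejer. 2026. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.

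[13] T. Jaenich, A. Moreo, A. Fabris, G. McDonald, A. Esuli, I. Ounis, and F. Sebastiani. 2025. Quantifying query fairness under unawareness. arXiv:2506.04140.

[14] N. Kallus, X. Mao, and A. Zhou. 2021. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*.

[15] Ö. Kırnap, F. Diaz, A. Biega, M. Ekstrand, B. Carterette, and E. Yilmaz. 2021. Estimation of fair ranking metrics with incomplete judgments. In *WWW*.

[16] R. Kumar and S. Vassilvitskii. 2010. Generalized distances between rankings. In *WWW*.

[17] O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

[18] A. Mehrotra and N. K. Vishnoi. 2022. Fair ranking with noisy protected attributes. In *NeurIPS*.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

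[20] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. 2019. Maximum likelihood estimation for learning populations of parameters. In *ICML*.

[21] X. Xiao, G. Wang, and J. Gehrke. 2010. Differential privacy via wavelet transforms. In *ICDE*.

## APPENDIX

### A Proof of Lemma 3.5

The expectation identity follows from $MN=I$. To prove (3), we write $g$ in terms of indefinite quadratic forms and dominate these by positive ones.

*One position.* Since $N-I=N(I-M)$, each row of $N-I$ has sum zero and $\ell_1$ norm at most $2\kappa\eta$. Hence, with $t_\pm=\max\{\pm t,0\}$,
$$\sum_b(N_{yb})_-\le\kappa\eta.\tag{4}$$
Let $M'=(1-\gamma)I+(\gamma/k)\mathbf 1\mathbf 1^\top$ be the channel producing $Z$. Fix $y,z\in[k]$, and put
$$w_b=N_{yb}M'_{bz},\qquad K=\sum_bw_b=(1-\gamma)N_{yz}+\gamma/k.$$
Because $\gamma/k=2\kappa\eta(1-\gamma)$, (4) gives $K\ge(1-\gamma)(N_{yz})_++\gamma/(2k)>0$ and
$$\sum_b|w_b|\le(1-\gamma)|N_{yz}|+\kappa\gamma/k\le3\kappa K.\tag{5}$$
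For $h\in\mathbb C^k$, let $h_\star=\sum_bw_bh_b/K$, and define the Hermitian forms
$$W_{yz}(h)=\sum_bw_b|h_b|^2,\qquad P_{yz}(h)=W_{yz}(h)+2\sum_b(w_b)_-|h_b-h_\star|^2.$$
The identity $W_{yz}(h)=K|h_\star|^2+\sum_bw_b|h_b-h_\star|^2$ shows that $-P_{yz}\preceq W_{yz}\preceq P_{yz}$.

Let $P_y=\sum_zP_{yz}$. If $h_b=e^{\mathrm i\theta_b}$ with $\theta\in\mathbb R^k$, then $\sum_zW_{yz}(h)=\sum_bN_{yb}=1$. Also $|h_b-h_\star|\le3\sqrt2\,\kappa\|\theta\|_2$ by (5). Together with (4), this yields
$$P_y(h)\le1+36\kappa^3\eta\|\theta\|_2^2.\tag{6}$$

*All positions.* Two-sided domination is preserved by tensor products, since
$$P\otimes P'\pm W\otimes W'=\tfrac12\big[(P+W)\otimes(P'\pm W')+(P-W)\otimes(P'\mp W')\big].$$
The density of $G$ is $\Psi^2$, where $\Psi$ is a normalized product of factors $(\sin(t/2)/t)^2$. The Fourier transform $\hat\Psi$ is supported in $[-1,1]^{d\times k}$. Define the vector $\psi_o\in(\mathbb C^k)^{\otimes n}$ by $\psi_o(b)=\Psi(o-Rb)$. Then (2) reads
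$$g(y)=\sum_{z\in[k]^n}\int F(z,o)\,\Big(\bigotimes_iW_{y_iz_i}\Big)(\psi_o)\,do.$$
Therefore $|g(y)|\le\int(\bigotimes_iP_{y_i})(\psi_o)\,do$. By Plancherel's theorem this integral equals $\mathbb E_t(\bigotimes_iP_{y_i})(\chi_t)$, where $t$ has density proportional to $|\hat\Psi|^2$ and $\chi_t(b)=e^{\mathrm i\langle t,Rb\rangle}$.

The vector $\chi_t$ is a tensor product whose $i$th factor has phases given by row $i$ of $R^\top t$. By (6),
$$|g(y)|\le\mathbb E_t\exp\big(36\kappa^3\eta\|R^\top t\|_F^2\big).$$
The rows of $R$ are orthogonal and the entries of $t$ lie in $[-1,1]$, so $\|R^\top t\|_F^2\le k\|R\|_F^2$. □

### B Proofs of the upper bounds

If $|\mathbb E[g(\hat A)\mid A=a]-f(a)|\le\varepsilon/2$ for all $a$, Chebyshev's inequality gives $m^*\le1+12\|g\|_\infty^2/\varepsilon^2$. The exact inverse $g=N^{\otimes n}f$ is unbiased and, by (4), bounded by $(1+2\kappa\eta)^n$. This handles the term $\eta n$ in each $\Phi_s$.

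For the other term, it suffices to find, for each $2\le D\le\eta n$, a function $g$ with
$$\|g\|_\infty\le e^{CD}\quad\text{and bias at most}\quad C\Gamma\sqrt{\eta/D}\,\log^{s/2}D.\tag{7}$$
Indeed, $D=C_0(1+\zeta\log^s(2+\zeta))$ makes this bias at most $\varepsilon/2$ when $C_0$ is large. If this $D$ exceeds $\eta n$, the exact inverse already suffices.

**Lemma B.1.** *For all $a,b$, we have $|f(a)-f(b)|\le\sum_ju_j\|S_j(a)-S_j(b)\|_1$.*

*Proof.* Consider the concatenations $ab$ and $ba$. Let $f$ read only the first $n$ entries, and set $u_j=0$ for $j>n$. Let $\sigma$ map the position of the $t$th occurrence of each label in $ab$ to that of its $t$th occurrence in $ba$. Let $c_j$ count the $i$ for which exactly one of $i,\sigma(i)$ is at most $j$. Then $c_j=\|S_j(a)-S_j(b)\|_1$ for $j\le n$.

If $\sigma$ is not the identity, take the largest $i$ with $\sigma(i)>i$. Every $l\in(i,\sigma(i)]$ has $\sigma(l)<\sigma(i)$, so by counting one of them has $\sigma(l)\le i$. Exchange the items at $i$ and $l$, keeping their targets. This lowers $c_j$ by two for $i\le j<l$ and leaves the other $c_j$ unchanged. The exchange can be made by adjacent swaps that use each such $j$ at most twice. Thus $f$ changes by no more than the decrease in $\sum_ju_jc_j$. Repeat until $\sigma$ is the identity. □

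*Proof of Theorem 3.1(a).* Choose $\omega$ with $\sum_ju_j/\sqrt{\omega_j}\le2\Gamma$. Put $\Omega_j=\sum_{i\le j}\omega_i$ and $H=\lceil\log_2D\rceil$. Give position $i$ the index $\lfloor2^H\Omega_{i-1}\rfloor\in\{0,\dots,2^H-1\}$.

Each dyadic interval of indices defines a set $I$ of positions. If $I$ is nonempty, give $R$ the row $\lambda\sqrt{\omega_I}\,\mathbf 1_I$, where
$$\omega_I=\min_{i\in I}\omega_i,\qquad\lambda^2=\frac D{\eta(H+1)}.$$
On each of the $H+1$ levels, $\sum_I\omega_I|I|\le1$. Hence $\eta\|R\|_F^2\le D$.

Fix $j$ and let $t=\lfloor2^H\Omega_j\rfloor$. The positions of index less than $t$ all lie in $[j]$. They form a disjoint union of at most $H+1$ sets $I$, each with $\omega_I\ge\omega_j$. The remaining positions of $[j]$ have total $\omega$-mass at most $\Omega_j-t2^{-H}<1/D$, so there are at most $1/(D\omega_j)$ of them.

Let $o$ be the second output of the experiment, in the version for general $R$. Define $\hat S_j$ by summing $o_I/(\lambda\sqrt{\omega_I})$ over those sets and $X_i$ over the remaining positions. Then
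$$\mathbb E\|\hat S_j-S_j(a)\|_2^2\le\frac{C(H+1)}{\lambda^2\omega_j}+\frac{C\eta}{D\omega_j}\le\frac{C\eta H^2}{D\omega_j}.$$
Set
$$F=\min\Big\{1,\ \min_b\Big[f(b)+\sum_ju_j\|\hat S_j-S_j(b)\|_1\Big]\Big\}.$$
By Lemma B.1, $|F-f(a)|\le\sum_ju_j\|\hat S_j-S_j(a)\|_1$. The expectation of this sum is at most $C\Gamma H\sqrt{\eta/D}$. Lemma 3.5 gives (7) with $s=2$. □

*Proof of the upper bound in Theorem 3.2.* A single row proportional to $w$, scaled so that $\eta\|R\|_F^2=D$, measures $\sum_iw_ia_i$ with mean absolute error at most $C\|w\|_2\sqrt{\eta/D}$. In each case below, $F$ substitutes the measurements into the relevant formula and clips the result to $[0,1]$.

For $Exp$, take $w=v$, which has norm at most $C/\sqrt n$ by (1).

For $rND$, construct a separate $g_j$ for each term $|n_j/j-\beta|$, and let $g=\sum_jv_jg_j$. The bias is at most $C\sqrt{\eta/D}\sum_jv_j/\sqrt j\le C\sqrt{\eta/(Dn)}$.

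Finally, $DP$ is a $(C/n)$-Lipschitz function of $\sum_ia_i$ and $\sum_ia_i(n+1-2i)/n$ on $[-n,n]^2$. Measure both with budget $D/2$ each, and clip the measurements to $[-n,n]$.

All three cases give (7) with $s=0$. □

*Proof of Theorem 3.3.* By appending fixed labels with simulated proxies, assume that $n$ is a power of two. Let $H=\lfloor\log_2D\rfloor$. Take the all-ones vector and the $\pm1$ Haar vectors of the first $H$ levels. Denote these vectors by $\chi$ and their support sizes by $|\chi|$. Let $\Pi$ be the orthogonal projection onto their span.

Let $R$ have rows $\lambda\chi$, with $\lambda^2=D/(\eta n(H+1))$, so that $\eta\|R\|_F^2=D$. Treat the all-ones vector as a level of its own. Rotating the rows within a level preserves their orthogonality. By averaging $g$, we may therefore replace $G$ by a noise $G'$ that is rotated uniformly and independently within each level. Reconstruct
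$$\hat a=(I-\Pi)X+\sum_\chi\frac{\chi\,o_\chi}{\lambda|\chi|}=a+(I-\Pi)(X-a)+\sum_\chi\frac{\chi\,G'_\chi}{\lambda|\chi|}.$$

The projection $\Pi$ averages over $2^H$ blocks of length at most $2n/D$. In each column, the prefix sums of $(I-\Pi)(X-a)$ are bounded by twice the largest partial sum of $X-a$ within a block. Bernstein's maximal inequality and a union bound show that their expected maximum is at most $C(\sqrt{\eta nH/D}+H)$.

The prefix sums of the last term are affine on blocks, so their maximum occurs at a block endpoint. Each uses at most one entry of $G'$ per level, with coefficient at most $1/\lambda$. Given $G$, these entries are independent across levels. Each is sub-Gaussian, with variance proxy equal to the mean square of its level in that column. The total proxy has expectation at most $CH$. The expected maximum over the $2^H$ endpoints is therefore at most $CH/\lambda$.

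Since $D\le\eta n$, we obtain $\mathbb E\max_j\|S_j(\hat a-a)\|_1\le CH^{3/2}\sqrt{\eta n/D}$. Define $F$ as in the proof of Theorem 3.1(a), using the worst-prefix distance. This gives (7) with $s=3$. □

### C Proof of the lower bound in Theorem 3.1

#### C.1 Reductions

For a signed or complex measure $\nu$ on label sequences, let $\|\nu\|_{\rm obs}$ be the $\ell_1$ norm of its image under the proxy channel. Suppose $\nu$ is real, has total mass zero, and satisfies $\|\nu\|_1\le2$ and $|\nu(f)|>2\varepsilon$. Then
$$m^*(f,\varepsilon)\ge1/(2\|\nu\|_{\rm obs}).\tag{8}$$
Indeed, $\nu$ is a difference of two probability measures. An accurate estimator distinguishes them with advantage $1/3$, whereas $m$ observations have total variation distance at most $m\|\nu\|_{\rm obs}/2$.

If two values of $f$ differ by at least $0.09$, mixtures of the corresponding sequences encode the bias of a coin. The usual bound for estimating this bias gives
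$$m^*(f,\varepsilon)\ge c\varepsilon^{-2}.\tag{9}$$

Choose $b$ with $1-M_{bb}=\eta$, and $b'\ne b$ with $M_{bb'}\ge\eta/k$. Both groups produce the proxy $b'$ with probability at least $\rho=\eta/(k\kappa)$. We use only these two groups and encode them as $x_i=\pm1$. Their proxies can be simulated from the sequence $Y$ in which each $x_i$ is independently erased with probability $\rho$.

Identify a function $h(x)$ with the measure having density $h$ relative to uniform $x$. Then $\|h\|_{\rm obs}\le\mathbb E|\mathbb E[h\mid Y]|$, and Cauchy–Schwarz gives
$$\|e^{\mathrm i\langle t,x\rangle}\|_{\rm obs}\le\prod_i(1-\rho\sin^2t_i)^{1/2}\le\exp\Big(-\frac\rho2\sum_i\sin^2t_i\Big).\tag{10}$$
The same bound with $\rho=1$ holds for $|\mathbb Ee^{\mathrm i\langle t,x\rangle}|$.

#### C.2 Two systems that differ at many scales

Write $s_j(x)=\sum_{i\le j}x_i$.

**Lemma C.1.** *Let $n$ be a power of $8$, and let $C\le L\le c\rho n$. There are distributions $\mu_0,\mu_1$ on $\{\pm1\}^n$ and sets $\mathcal A_0,\mathcal A_1$ such that $\|\mu_1-\mu_0\|_{\rm obs}\le e^{-cL}$, $\mu_b(\mathcal A_b)\ge3/4$ for $b=0,1$, and*
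$$\frac1n\sum_j|s_j(x)-s_j(x')|\ge c\sqrt{\rho n/L}\,\log L\qquad(x\in\mathcal A_0,\ x'\in\mathcal A_1).$$

*Proof.* Put
$$H=\lfloor\tfrac14\log_8L\rfloor,\qquad\tau^2=\frac L{\rho nH},\qquad r=10^5.$$
Level $\ell$ is the partition of $[n]$ into $8^\ell$ equal intervals. Let $\mathcal I$ contain the intervals of levels $0,\dots,H-1$, so $|\mathcal I|\le L^{1/4}$. Give $I$ the weight $\mathrm{wt}(I)=|I|/(Hn)$. These weights sum to one.

Let $E_\ell$ average over the intervals of level $\ell$, and let $\Delta_\ell=E_{\ell+1}-E_\ell$. We use two inequalities of Burkholder [1]. For a finite martingale with terminal value $V$ and square function $Q$ (the root of the sum of its squared increments, including the initial value),
$$\mathbb EV^4\le C\,\mathbb EQ^4,\qquad \lambda\,\mathbb P(Q\ge\lambda)\le3\,\mathbb E|V|.\tag{11}$$

*Step 1: Frequencies.* Let $T_I$ take the values $+1,-1,-1,+1,-1,+1,+1,-1$ on the eighths of $I$, and vanish elsewhere. This sign pattern is orthogonal to polynomials of degree at most two. Define
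$$t_I(i)=\frac1{|I|}\sum_{j\ge i}T_I(j),\qquad\theta_I(x)=\tau\langle t_I,x\rangle=\frac\tau{|I|}\sum_jT_I(j)s_j(x).$$
The function $t_I$ is supported on $I$ and is $1/|I|$-Lipschitz. It is affine on each eighth, and $\|t_I\|_2^2\ge c|I|$. By summation by parts it is orthogonal to affine functions. Every coarser $t_J$ is affine on $I$, so the $t_I$ are pairwise orthogonal.

For $q\in\mathbb Z^{\mathcal I}$ with $|q_I|\le r+1$, put $t_q=\tau\sum_Iq_It_I$. Then $\|t_q\|_2^2\ge c\tau^2\sum_Iq_I^2|I|$.

If $I$ has level $\ell$, then $t_I=\sum_{p\ge0}\Delta_{\ell+p}t_I$ and $|\Delta_{\ell+p}t_I|\le8^{-p}\mathbf 1_I$. For fixed $p$, the contributions of the successive levels to $t_q$ are martingale increments. Apply (11) for each $p$ and sum the $L^4$ norms to obtain
$$\sum_it_q(i)^4\le C\tau^4\sum_i\Big(\sum_{I\ni i}q_I^2\Big)^2\le C\tau^2H\cdot\tau^2\sum_Iq_I^2|I|.$$
Now $\tau^2H=L/(\rho n)$ is a sufficiently small constant or less, and $\sin^2t\ge t^2-t^4/3$. Hence
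$$\sum_i\sin^2t_q(i)\ge c\,(L/\rho)\,\mathrm{wt}(\operatorname{supp}q).\tag{12}$$

*Step 2: Codes.* For each $p\ge1$ there are a linear code $\mathcal K_p\subseteq\mathbb F_2^p$ and a word $e_p$ such that every nonzero word of $\mathcal K_p^\perp$, and every word of $e_p+\mathcal K_p$, has more than $p/10$ ones.

To see this, choose $\mathcal K_p^\perp$ maximal with the first property. Balls of radius $p/10$ around its words cover the space, and each has at most $2^{0.47p}$ points. Thus $|\mathcal K_p|\le2^{0.47p}$. Such balls around $\mathcal K_p$ cover at most $2^{0.94p}$ points, so we can take $e_p$ uncovered.

For $b\in\{0,1\}$, draw a word $z\in\mathbb F_2^{\mathcal I}$ as follows. First draw $\xi$ uniformly from $be_H+\mathcal K_H$. Then, independently for each $\ell$, draw level $\ell$ of $z$ uniformly from $\xi_\ell e_{8^\ell}+\mathcal K_{8^\ell}$. Call the resulting law $\pi_b$. It has two properties.

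(i) Words in the supports of $\pi_0$ and $\pi_1$ differ on weight at least $1/100$. Their words $\xi$ differ on more than a tenth of the levels, and on each such level more than a tenth of the entries differ.

(ii) If $(-1)^{\langle q,z\rangle}$ has different means under $\pi_0$ and $\pi_1$, then $\mathrm{wt}(\operatorname{supp}q)\ge1/100$. Indeed, both means vanish unless each level $q^{(\ell)}$, reduced modulo two, lies in $\mathcal K_{8^\ell}^\perp$. In that case they differ only if $(\langle q^{(\ell)},e_{8^\ell}\rangle)_\ell$ is a nonzero word of $\mathcal K_H^\perp$. More than a tenth of the levels then carry a nonzero dual word.

*Step 3: The distributions.* Let $\phi(\theta)\propto(1+\cos\theta)^r$ have mean one on the circle. Its Fourier coefficients have modulus at most one, and the first equals $r/(r+1)$. Define
$$B_z(x)=\prod_I\phi(\theta_I(x)-\pi z_I),\qquad h_b=\mathbb E_{z\sim\pi_b}B_z,$$
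$$J_z(x)=\sum_I\mathrm{wt}(I)\big(1-\cos(\theta_I(x)-\pi z_I)\big).$$
As trigonometric polynomials in the $\theta_I$, the functions $B_z$ and $J_zB_z$ have degree at most $r+1$ in each variable. They have $e^{O(L^{1/4})}$ coefficients, all bounded by one. Their constant terms are $1$ and $1/(r+1)$.

Every interval has weight at least $L^{-1/2}$. By (10) and (12), each nonconstant character therefore has mean at most $e^{-c\sqrt L}$ in modulus under uniform $x$. Uniformly in $z$, as $L\to\infty$,
$$\mathbb EB_z=1+o(1),\qquad\mathbb EJ_zB_z=\frac1{r+1}+o(1).$$
Let $\mu_b$ have density $h_b/\mathbb Eh_b$, and let
$$\mathcal A_b=\{x:J_z(x)\le10^{-4}\text{ for some }z\in\operatorname{supp}\pi_b\}.$$
Markov's inequality gives $\mu_b(\mathcal A_b)\ge3/4$ for large $L$.

By (ii), $h_1-h_0$ contains only frequencies $q$ with $\mathrm{wt}(\operatorname{supp}q)\ge1/100$. Thus (10) and (12) give $\|h_1-h_0\|_{\rm obs}\le e^{O(L^{1/4})-cL}$. This also bounds $|\mathbb Eh_1-\mathbb Eh_0|$. After normalization, $\|\mu_1-\mu_0\|_{\rm obs}\le e^{-cL}$.

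*Step 4: Separation.* If $J_z(x)\le10^{-4}$, then $\theta_I(x)$ is within $\pi/4$ of $\pi z_I$ modulo $2\pi$, except on weight at most $4\cdot10^{-4}$. By (i), any $x\in\mathcal A_0$ and $x'\in\mathcal A_1$ satisfy $|\theta_I(x)-\theta_I(x')|\ge1$ on weight at least $1/200$.

Put $V(j)=s_j(x)-s_j(x')$. For each such $I$, of level $\ell$, the definition of $\theta_I$ forces $|\Delta_\ell V|\ge1/\tau$ on at least one eighth of $I$. This inequality therefore holds for at least a $1/1600$ fraction of the pairs $(j,\ell)$ with $\ell<H$. So for at least a $1/3200$ fraction of positions, it holds on at least $H/3200$ levels. At these positions the square function is at least $c\sqrt H/\tau$. By (11),
$$\frac1n\sum_j|V(j)|\ge c\sqrt H/\tau=cH\sqrt{\rho n/L}.\qquad\square$$

#### C.3 Proof of Theorem 3.1(b)

The share of one group in the list has sensitivity at most $n^{-1/2}$ and satisfies (9). It remains to find a metric requiring $ce^{c\Phi_2}$ rankings when $\Phi_2$ exceeds a large constant. The harder of the two metrics then proves the claim.

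Let $n'\ge n/8$ be the largest power of $8$ not exceeding $n$. Apply Lemma C.1 to the first $n'$ positions, with $L=c_0\Phi_2$ for a small $c_0$, and fix the remaining labels. For a general sequence $a$, let $x_i(a)=1$ if $a_i$ is the group encoded by $+1$, and $x_i(a)=-1$ otherwise. Define
$$f(a)=\min\Big\{8\varepsilon,\ \frac{\Gamma}{2n^{3/2}}\min_{x\in\mathcal A_0}\sum_{j\le n'}|s_j(x(a))-s_j(x)|\Big\}.$$
Every $u_j$ is at most $\Gamma n^{-3/2}$, so $\Gamma(f)\le\Gamma$. For $\Gamma=n^{-1/2}$ this metric also satisfies the hypothesis of Theorem 3.3.

We have $f=0$ on $\mathcal A_0$. On $\mathcal A_1$, the second argument of the minimum is at least $c\varepsilon\sqrt{\zeta/L}\log L$. If $\zeta\ge L$, this exceeds $8\varepsilon$ because $L$ is large. If $\zeta<L$, then $L\le4c_0\zeta\log^2L$, and it exceeds $8\varepsilon$ because $c_0$ is small. Hence $\mu_1(f)-\mu_0(f)\ge8\varepsilon(3/4-1/4)=4\varepsilon$, and (8) completes the proof. □

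### D Proof of the lower bound in Theorem 3.2

Each metric satisfies (9). To check this, compare a suitable constant sequence with an alternating one for $Exp$, with a sorted and nearly balanced one for $DP$, and with one satisfying $|n_j-\beta j|\le1/2$ for $rND$.

We may thus assume that $\Phi_0$ is large. Put $L=c_0\Phi_0$ and $\tau=\sqrt{L/(\rho n)}$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\tau\to0$ and $L\to\infty$. It can be made small by taking first $c_0$ small and then $\Phi_0$ large. Note that $n\ge L$ once $\tau\le1$.

*A signed measure that detects a kink.* Let $\psi(u)=\int_1^2\cos(tu)\varphi(t)\,dt$, where $\varphi\ge0$ is a smooth bump supported in $(1,2)$, scaled so that $\int|\psi|=1$. Put $\Lambda(\delta)=\int\psi(u)|u+\delta|\,du$.

The function $\psi$ is even and rapidly decreasing, and $\int\psi=\int u\psi=0$. Thus $\Lambda$ vanishes at infinity and $\Lambda''=2\psi$. It follows that
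$$\Lambda(\delta)=-2\int_1^2t^{-2}\cos(t\delta)\varphi(t)\,dt,\qquad\Lambda(0)<0.$$

Let $w$ have at most $n$ entries, all in $[-1,1]$, with $\sigma^2=\|w\|_2^2\ge cn$. Put $U=\langle w,x\rangle$ for uniform signs $x_i=2a_i-1$. By the Berry–Esseen theorem, the distribution function of $U/\sigma$ is within $C/\sigma$ of the standard normal one. Hence every absolutely continuous, rapidly decreasing $V$ satisfies
$$\Big|\sqrt{2\pi}\,\tau\sigma\,\mathbb EV(\tau U)-\int V\Big|\le C\tau\int|V'|+(\tau\sigma)^{-2}\int u^2|V|.$$
Let $h=\sqrt{2\pi}\,\tau\sigma\,\psi(\tau U)$. Since $(\tau\sigma)^2\ge cL$, uniformly for bounded $\tau\delta$,
$$\mathbb E|h|=1+o(1),\qquad\mathbb E|hU|\le C/\tau,\qquad\mathbb E\big[h\,|U+\delta|\big]=\frac{\Lambda(\tau\delta)+o(1)}\tau.\tag{13}$$
For $\tau\le1/2$, (10) and the inequality $\sin^2t\ge t^2/2$ on $[-1,1]$ give
$$\|h\|_{\rm obs}\le C\sqrt{L/\rho}\,e^{-cL},\qquad|\mathbb Eh|\le C\tau\sigma e^{-\tau^2\sigma^2/4}=o\big(1/(\tau\sigma)\big).\tag{14}$$

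For each metric we now construct $\nu$ of total mass zero with
$$\|\nu\|_1\le2,\qquad\|\nu\|_{\rm obs}\le2\|h\|_{\rm obs},\qquad|\nu(f)|\ge c/(n\tau).\tag{15}$$
In each case the first two bounds are immediate from the construction, (13) and (14).

*Exposure parity.* Fix the first $\lceil n/2\rceil$ signs greedily, each opposing the current weighted sum. Since $v_{j-1}\le2v_j$, induction shows that the sum after step $j$ has modulus at most $v_j$. On the remaining positions take $w_j=v_j/(2v_n)\in[1/2,1]$. Then $Exp=2v_n|U+\delta|$ for a fixed $\delta$ with $|\delta|\le1$. By (1), (13) and (14), $\nu=h-\mathbb Eh$ satisfies (15).

*Pairwise parity.* Take $w_i=(n+1-2i)/n$ on all positions, and again $\nu=h-\mathbb Eh$. Outside an event of probability at most $2e^{-\sqrt n/2}$, we have $|\sum_ix_i|\le n^{3/4}$, and therefore
$$DP=\frac2n|U|\,\big(1+O(n^{-1/2})\big).$$
Since $|h|\le C\sqrt n$, the exceptional event contributes $o(1/(n\tau))$ to $\nu(f)$. By (13) and (14), so does the relative error. The main term gives (15).

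*Normalized discounted difference.* Let $w$ consist of ones on the first $n'=\lfloor\beta(1-\beta)n/2\rfloor$ positions. For any fixed continuation of the list,
$$2(n_j-\beta j)=U+\delta_j\qquad(j\ge n'),$$
where $\delta_j$ is deterministic, $|\delta_{n'}|\le n'$, and each further label adds either $2(1-\beta)$ or $-2\beta$. We can bring $\delta_j$ into $[-2,2]$ within $n/4+1$ steps, hence before position $n/2$, and keep it there. This is the first continuation.

Choose a constant $T>0$ with $|\Lambda(T)|\le|\Lambda(0)|/2$. The second continuation agrees with the first through position $\lceil n/2\rceil$. Its offset $\delta'_j$ then climbs to $T/\tau$ and stays within $2$ of that value. The climb takes $O(1/\tau)=O(\sqrt n)$ steps.

Let $\nu$ be half the difference between $h$ followed by the first continuation and $h$ followed by the second. The terms of $rND$ with $j\le\lceil n/2\rceil$ cancel, leaving
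$$\nu(rND)=\sum_{j>\lceil n/2\rceil}\frac{v_j}{4j}\,\mathbb E\big[h\,(|U+\delta_j|-|U+\delta'_j|)\big].$$
The coefficients are of order $n^{-2}$. By (13), all but $O(\sqrt n)$ of the expectations equal $(\Lambda(0)-\Lambda(T)+o(1))/\tau$, and the others are $O(1/\tau)$. This proves (15).

*Conclusion.* For small $c_0$, we have $c/(n\tau)=c\sqrt{\rho/(nL)}>2\varepsilon$. By (8), (14) and (15), $m^*\ge c\sqrt\eta\,e^{c\Phi_0}$. Since $1\le\Phi_0\le\eta/\varepsilon$, we have $\eta\ge\varepsilon$. Taking a weighted geometric mean with (9),
$$m^*\ge c\,(\varepsilon^{-2})^{1/5}\big(\sqrt\varepsilon\,e^{c\Phi_0}\big)^{4/5}=c\,e^{4c\Phi_0/5}.$$
Together with (9), this is the claimed bound. □
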